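\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\id}{\overset{D}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Functional Spherical Autocorrelation with an Estimated Centre: A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yeh, Rice and Dubin showed that the sample spherical autocorrelations of a functional strong white noise have the same Gaussian limit whether the spatial median is known or estimated. We give a short proof of this theorem. An elementary inequality for the spatial sign and a second moment calculation for orthogonal summands replace the compactness, equicontinuity and uniform convergence arguments of the original. The proof also needs weaker hypotheses: the estimated median may have error $o_P(n^{-1/4})$, and an inverse moment is required only at the median itself. Under the original hypotheses, it shows that estimating the median changes each sample autocorrelation by $O_P(1/n)$.
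\end{abstract}

\section{Introduction}

Curves recorded one after another, such as daily price profiles, form a \textit{functional time series}; see \cite{bosq} for the underlying theory. One of the first questions about such a series, or about the residuals of a model fitted to it, is whether it can be told apart from white noise. \cite{kim} survey the available tests, and \cite{lopez} give a recent proposal based on quantiles.

This paper concerns the \textit{spherical autocorrelation} of \cite{yrd}. Given observations $X_1,\dots,X_n$ in a Hilbert space and an estimator $\hmu$ of their spatial median $\mu$, its sample version at lag $h$ is
\begin{equation}\label{eq-hat}
\hat\rho_h=\frac1n\sum_{i=1}^{n-h}\inp{S(X_i-\hmu)}{S(X_{i+h}-\hmu)},
\end{equation}
where $S(x)=x/\|x\|$ is the \textit{spatial sign}, with $S(0)=0$. The main result of that paper, its Theorem 2, says that for a strong white noise $\sqrt n(\hat\rho_1,\dots,\hat\rho_H)$ has the Gaussian limit it would have if $\mu$ were known. The confidence bands and portmanteau tests for the spherical autocorrelation rest on this result. (We refer throughout to the July 2022 arXiv version.)

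The difficulty is that $\hmu$ depends on the whole sample in an unspecified way, and enters \eqref{eq-hat} through a singular map. The original proof, which is the only one we know of, splits the effect of $\hmu$ into four sums, all with $\hmu$ in their denominators. Each sum is treated as a random process indexed by a compact set. Its mean and variance are controlled with the help of an auxiliary moment lemma and Vitali's theorem, it is shown to be stochastically equicontinuous, and the uniform convergence theorem of \cite{newey} is applied.

We show that all of these steps can be dropped. The first order expansion of $S(x-u)$ in $u$ has error at most $3\|u\|^2/\|x\|^2$ for \emph{every} $u$, including those at or near the singularity. We may therefore substitute the random vector $\hmu-\mu$ for $u$ directly. The linear term that results is the inner product of $\hmu-\mu$ with an average that does not involve $\hmu$. This average is $O_P(n^{-1/2})$, because it consists of two sums of orthogonal terms.

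The ingredients have precedents. In $\mathbb R^p$, remainder bounds of this kind are familiar from the theory of the spatial median; see \cite{bai}, \cite{arcones} and \cite{mottonen}. The accompanying first order bound goes back to \cite{massera}. We prove both in a few lines. The principle that an estimated parameter has no first order effect when the corresponding derivative has mean zero is also classical; see \cite{randles}. Closest in method are \cite{durre} and \cite{boente}, who linearize the spatial sign covariance in the centre under an inverse moment of order $3/2$. Our identity \eqref{eq-id} is similar in spirit to identity (5) of \cite{durre}. Those papers treat lag zero, where the linear term vanishes only under a symmetry condition. At positive lags, independence makes its mean vanish. In $\mathbb R^p$, inner products of consecutive signs also underlie the runs tests of \cite{marden} and \cite{paindaveine}.

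Section \ref{sec-method} sets up the problem and states the results, including two by-products of the argument. Section \ref{sec-ex} describes the resulting tests and two examples, and Section \ref{sec-conc} concludes. The proofs are in the Appendix, where Sections \ref{app-1} and \ref{app-2} make up the entire proof of the main theorem.

\section{Problem statement and results}\label{sec-method}

Let $\HH$ be a real separable Hilbert space, for instance $L^2[0,1]$, and let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\HH$. It is a \textit{strong white noise} if the $X_i$ are independent. We write $x\otimes y$ for the operator $v\mapsto\inp{y}{v}x$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The lags $h$ and $H$ are fixed positive integers.

\subsection{The spherical autocorrelation}

\begin{definition}
A \textit{spatial median} of $X_0$ is a minimizer $\mu$ of $y\mapsto\E(\|X_0-y\|-\|X_0\|)$ over $\HH$. With such a $\mu$ fixed, the \textit{spherical autocorrelation} at lag $h$ is
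\[
\rho_h=\E\inp{S(X_0-\mu)}{S(X_h-\mu)}.
\]
\end{definition}

The limiting variances below involve the operator
\[
C_P=\E[S(X_0-\mu)\otimes S(X_0-\mu)].
\]
For $\HH=L^2[0,1]$, $\|C_P\|_2$ is the $L^2$ norm of its kernel. When $P(X_0=\mu)=0$ the trace of $C_P$ is one, so that $\|C_P\|_2>0$.

\subsection{Inference when $\mu$ is known}

Let $\tilde\rho_h$ be the statistic \eqref{eq-hat} computed with $\mu$ instead of $\hmu$, and put $\tilde R_H=(\tilde\rho_1,\dots,\tilde\rho_H)^\top$. The following is Theorem 1 of \cite{yrd}. We include its proof, which is essentially theirs, to keep the paper self-contained.

\begin{theorem}\label{thm-1}
If $\{X_i\}$ is a strong white noise and $P(X_0=\mu)=0$, then
\[
\sqrt n\,\tilde R_H\id\N_H(0,\|C_P\|_2^2\,\mathbb I_H),
\]
where $\mathbb I_H$ is the $H\times H$ identity matrix.
\end{theorem}

\subsection{Inference when $\mu$ is estimated}

Now let $\hmu=\hmu_n$ be any random element of $\HH$, with arbitrary dependence on the sample. Write $\Delta_n=\|\hmu-\mu\|$ and $\hat R_H=(\hat\rho_1,\dots,\hat\rho_H)^\top$. We use two conditions.

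\begin{assumption}\label{as-rate}
$\Delta_n=o_P(n^{-1/4})$.
\end{assumption}

\begin{assumption}\label{as-mom}
$\kappa:=\E\|X_0-\mu\|^{-2}<\infty$.
\end{assumption}

\begin{theorem}\label{thm-2}
Let $\{X_i\}$ be a strong white noise satisfying Assumption \ref{as-mom}. There are non-negative random variables $U_{n,h}$ and $V_{n,h}$, with $\E U_{n,h}\le2\sqrt\kappa$ and $\E V_{n,h}\le12\kappa$, such that almost surely
\begin{equation}\label{eq-main}
|\hat\rho_h-\tilde\rho_h|\le U_{n,h}\frac{\Delta_n}{\sqrt n}+V_{n,h}\Delta_n^2 .
\end{equation}
If Assumption \ref{as-rate} holds as well, then
\begin{equation}\label{eq-clt}
\sqrt n\,\hat R_H\id\N_H(0,\|C_P\|_2^2\,\mathbb I_H),
\end{equation}
and in particular $\sqrt n\,\hat\rho_h\id\N(0,\|C_P\|_2^2)$.
\end{theorem}

This contains Theorem 2 of \cite{yrd}, which asserts \eqref{eq-clt} when $\sqrt n(\hmu-\mu)$ is uniformly tight in $\HH$ and $\E\|X_0-\mu-u\|^{-2}$ is bounded for $u$ in a ball around the origin. Indeed, compact sets are bounded, so tightness gives $\Delta_n=O_P(n^{-1/2})$ and hence Assumption \ref{as-rate}. Taking $u=0$ gives Assumption \ref{as-mom}. Under those hypotheses \eqref{eq-main} yields $\hat\rho_h-\tilde\rho_h=O_P(1/n)$, where the original argument gives $o_P(n^{-1/2})$.

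The next two results come from the same calculation and are not needed for Theorem \ref{thm-2}. The first shows that one inverse moment is enough for a $\sqrt n$-consistent estimator.

\begin{theorem}\label{thm-3}
If $\{X_i\}$ is a strong white noise, $\E\|X_0-\mu\|^{-1}<\infty$ and $\Delta_n=O_P(n^{-1/2})$, then \eqref{eq-clt} holds.
\end{theorem}

The second concerns the consistency of $\hat\rho_h$ and of $\hat C_P=n^{-1}\sum_{i=1}^nS(X_i-\hmu)\otimes S(X_i-\hmu)$. It dispenses with the inverse moments assumed for this purpose by \citet[Theorem 3]{yrd} and by \cite{boente}.

\begin{theorem}\label{thm-4}
Let $\{X_i\}$ be strictly stationary and ergodic, with $P(X_0=\mu)=0$. If $\Delta_n\to0$ almost surely, then $\hat\rho_h\to\rho_h$ and $\|\hat C_P-C_P\|_2\to0$ almost surely. The same is true with convergence in probability throughout.
\end{theorem}

\section{Implementation and examples}\label{sec-ex}

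\subsection{Confidence bands and portmanteau tests}

Assume the hypotheses under which \eqref{eq-clt} holds in Theorem \ref{thm-2} or Theorem \ref{thm-3}. Then Theorem \ref{thm-4} and Slutsky's lemma give
\[
P\Big(|\hat\rho_h|\le\frac{z_{1-\alpha/2}\|\hat C_P\|_2}{\sqrt n}\Big)\to1-\alpha
\qquad\text{and}\qquad
\frac{n}{\|\hat C_P\|_2^2}\sum_{h=1}^H\hat\rho_h^2\id\chi^2(H),
\]
where $z_q$ is the standard normal $q$-quantile. These are the band and the test of \cite{yrd}, apart from an apparent misprint in their displays (6) and (9), which put the norm in the denominator of the band.

\subsection{Two examples}

Our first example is the process
\[
X_i(t)=\sqrt{2\lambda_1}Z_{1,i}\sin(2\pi t)+\sqrt{2\lambda_2}Z_{2,i}\cos(2\pi t),
\]
with $\lambda_1,\lambda_2>0$ and independent standard normal $Z_{j,i}$, which is simulated in Appendix B of \cite{yrd}. Here $\mu=0$ and $\|X_0\|^2=\lambda_1Z_{1,0}^2+\lambda_2Z_{2,0}^2$. Polar coordinates show that $\E\|X_0\|^{-p}$ is finite exactly when $p<2$. The original theorem thus excludes this process, while Theorem \ref{thm-3} covers it.

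Our second example shows that $o_P$ cannot be relaxed to $O_P$ in Assumption \ref{as-rate}. Take a strong white noise with $\mu=0$ that satisfies Assumption \ref{as-mom} and is not concentrated on a line. Let $\hmu=n^{-1/4}v$ for a fixed $v\ne0$. With $A$ as in Section \ref{app-2}, the vector $\gamma=\E[A(X_0)v]$ is non-zero, since
\[
\inp{\gamma}{v}=\E\frac{\|v\|^2-\inp{S(X_0)}{v}^2}{\|X_0\|}>0 .
\]
Lemma \ref{lem} and \eqref{eq-zero} below give $\E S(X_0-\hmu)=-n^{-1/4}\gamma+O(n^{-1/2})$. By independence, $\E[\sqrt n\,\hat\rho_h]\to\|\gamma\|^2>0$. Each summand in \eqref{eq-hat} is bounded by one and is independent of all but at most two others, so $\operatorname{Var}(\sqrt n\,\hat\rho_h)\le3$. Hence $\sqrt n\,\hat\rho_h$ is uniformly integrable and cannot have a centred limit.

\section{Conclusion}\label{sec-conc}

For a strong white noise, moving the centre a distance $\Delta$ from the spatial median changes the sample spherical autocorrelation by $O_P(\Delta/\sqrt n+\Delta^2)$. The random coefficients in this bound do not depend on the new centre. The limit theorem for an estimated median therefore follows from the one for a known median, and nothing about the estimator is used except the size of its error.

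\appendix
\section{Technical details and proofs}

Translating the data and $\hmu$, we take $\mu=0$, so that $\Delta_n=\|\hmu\|$. The hypotheses of each theorem imply that $X_i\ne0$ almost surely. We write $S_i=S(X_i)$.

\subsection{Proof of Theorem \ref{thm-1}}\label{app-1}

We use the central limit theorem for $m$-dependent sequences (\citealp{hoeffding}; \citealp[Theorem 6.4.2]{brockwell}) in the following form. If $\{T_i\}$ is a strictly stationary, $m$-dependent sequence of bounded, centred, uncorrelated random variables with variance $\sigma^2>0$, then $n^{-1/2}\sum_{i=1}^nT_i\id\N(0,\sigma^2)$.

\begin{proof}
For $v\in\HH$, the function $\epsilon\mapsto\E(\|X_0-\epsilon v\|-\|X_0\|)$ is minimal at $\epsilon=0$. The difference quotients of the integrand are bounded by $\|v\|$, so by dominated convergence the derivative at $0$ exists and equals $-\E\inp{S_0}{v}$. Therefore
\begin{equation}\label{eq-zero}
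\E S_0=0 .
\end{equation}

Fix a non-zero $c\in\mathbb R^H$ and let $T_i=\sum_{h=1}^Hc_h\inp{S_i}{S_{i+h}}$. This sequence is bounded, strictly stationary and $H$-dependent. By \eqref{eq-zero}, $\E[T_i\mid X_j,\ j>i]=0$, so the $T_i$ are centred and uncorrelated. Also by \eqref{eq-zero}, the cross terms in $\E T_0^2$ vanish. Since
\[
\E\inp{S_0}{S_h}^2=\E\inp{S_0\otimes S_0}{S_h\otimes S_h}_2=\|C_P\|_2^2
\]
by independence, we get $\E T_0^2=\|C_P\|_2^2\sum_hc_h^2$. Finally, $n\,c^\top\tilde R_H$ differs from $\sum_{i=1}^nT_i$ by at most $H\sum_h|c_h|$. The central limit theorem above and the Cram\'er--Wold device give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm-2}}\label{app-2}

For $x\ne0$ define
\[
A(x)u=\frac{u-\inp{S(x)}{u}S(x)}{\|x\|}.
\]
The operator $A(x)$ is an orthogonal projection divided by $\|x\|$. It is thus self-adjoint, with norm at most $1/\|x\|$.

\begin{lemma}\label{lem}
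For all $x\ne0$ and all $u\in\HH$, with $\tau=\|u\|/\|x\|$,
\[
\|S(x-u)-S(x)\|\le2\tau
\qquad\text{and}\qquad
\|S(x-u)-S(x)+A(x)u\|\le3\tau^2 .
\]
\end{lemma}

\begin{proof}
Dividing $x$ and $u$ by $\|x\|$ changes neither claim, so let $\|x\|=1$. Put $y=S(x-u)$ and $s=\|x-u\|$, and note that $|1-s|\le\tau$. Since $sy=x-u$, even when $s=0$,
\begin{equation}\label{eq-id}
y-x=(1-s)y-u ,
\end{equation}
which gives the first bound. Adding $A(x)u=u-\inp{x}{u}x$ to \eqref{eq-id} gives
\[
y-x+A(x)u=(1-s)(y-x)+(1-s-\inp{x}{u})\,x .
\]
The first term on the right has norm at most $2\tau^2$. Since $s^2=1-2\inp{x}{u}+\tau^2$, the coefficient in the second term equals $\frac12[(1-s)^2-\tau^2]$, which lies in $[-\tau^2/2,0]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
Write $A_i=A(X_i)$, $a_i=1/\|X_i\|$ and $w_i=a_i+a_{i+h}$. Let $D_i=S(X_i-\hmu)-S_i$ and $e_i=D_i+A_i\hmu$. By Lemma \ref{lem}, $\|D_i\|\le2a_i\Delta_n$ and $\|e_i\|\le3a_i^2\Delta_n^2$. As the $A_i$ are self-adjoint,
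\begin{equation}\label{eq-exp}
\inp{S_i+D_i}{S_{i+h}+D_{i+h}}-\inp{S_i}{S_{i+h}}=-\inp{\hmu}{g_i}+r_i,
\end{equation}
where
\[
g_i=A_iS_{i+h}+A_{i+h}S_i,\qquad
r_i=\inp{e_i}{S_{i+h}}+\inp{S_i}{e_{i+h}}+\inp{D_i}{D_{i+h}} .
\]
Here $|r_i|\le(3a_i^2+3a_{i+h}^2+4a_ia_{i+h})\Delta_n^2\le3w_i^2\Delta_n^2$. Summing \eqref{eq-exp} over $i$ and dividing by $n$ gives \eqref{eq-main}, with
\[
U_{n,h}=\frac1{\sqrt n}\Big\|\sum_{i=1}^{n-h}g_i\Big\|,\qquad V_{n,h}=\frac3n\sum_{i=1}^{n-h}w_i^2 .
\]

Since $\E a_i^2=\kappa$, we have $\E V_{n,h}\le12\kappa$ and $\E\|A_iS_j\|^2\le\kappa$ for all $i,j$. Moreover, for $i<j$,
\[
\E\inp{A_iS_{i+h}}{A_jS_{j+h}}=0
\qquad\text{and}\qquad
\E\inp{A_{i+h}S_i}{A_{j+h}S_j}=0 .
\]
Indeed, the first inner product is linear in $S_{j+h}$ and the second is linear in $S_i$. In each case that factor is independent of the other three, and has mean zero by \eqref{eq-zero}. Hence the norms of $\sum_{i=1}^{n-h}A_iS_{i+h}$ and $\sum_{i=1}^{n-h}A_{i+h}S_i$ each have second moment at most $n\kappa$, and so $\E U_{n,h}\le2\sqrt\kappa$.

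By Markov's inequality, $U_{n,h}$ and $V_{n,h}$ are $O_P(1)$. Under Assumption \ref{as-rate}, \eqref{eq-main} then gives $\sqrt n(\hat\rho_h-\tilde\rho_h)=o_P(1)$ for each $h\le H$, and \eqref{eq-clt} follows from Theorem \ref{thm-1} and Slutsky's lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-3} and \ref{thm-4}}

We keep the notation of Section \ref{app-2}. Both proofs use the ergodic theorem in a separable Hilbert space \citep{mourier}: the averages of a strictly stationary ergodic sequence with integrable norm converge almost surely to its mean. They also use the fact that the left side of \eqref{eq-exp} is at most $\|D_i\|+\|D_{i+h}\|$ in absolute value, since signs have norm at most one.

\begin{proof}[Proof of Theorem \ref{thm-3}]
The fact just noted and the bound $\|g_i\|\le w_i$ give $|r_i|\le3w_i\Delta_n$. We still have $|r_i|\le3w_i^2\Delta_n^2$, as this used no moment condition. On the event $\{\Delta_n\le n^{-1/4}\}$, whose probability tends to one, it follows that
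\[
\sqrt n\,|\hat\rho_h-\tilde\rho_h|\le\sqrt n\,\Delta_n\Big(\Big\|\frac1n\sum_{i=1}^{n-h}g_i\Big\|+\frac3n\sum_{i=1}^{n-h}w_i\min\{1,n^{-1/4}w_i\}\Big).
\]
The $g_i$ are stationary, ergodic and integrable, and they are centred by independence and \eqref{eq-zero}. The first term in parentheses therefore tends to zero almost surely. The mean of the second tends to zero by dominated convergence, because $\E w_0<\infty$. As $\sqrt n\,\Delta_n=O_P(1)$, Theorem \ref{thm-1} and Slutsky's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-4}]
Let $\tilde C_P=n^{-1}\sum_{i=1}^nS_i\otimes S_i$. By the ergodic theorem, $\tilde\rho_h\to\rho_h$ and $\|\tilde C_P-C_P\|_2\to0$ almost surely. For $x,y$ in the unit ball we have $\|x\otimes x-y\otimes y\|_2\le2\|x-y\|$. Thus, for $\delta>0$, Lemma \ref{lem} shows that on $\{\Delta_n\le\delta\}$,
\[
\max\{|\hat\rho_h-\tilde\rho_h|,\ \|\hat C_P-\tilde C_P\|_2\}\le\frac2n\sum_{i=1}^n\|D_i\|\le\frac4n\sum_{i=1}^n\min\{1,\delta a_i\}.
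\]
The right side converges almost surely to $4\E\min\{1,\delta a_0\}$, which tends to zero with $\delta$ by dominated convergence. The event $\{\Delta_n\le\delta\}$ holds almost surely for all large $n$ in the first case of the theorem, and with probability tending to one in the second. Letting $\delta\downarrow0$ along a sequence proves both.
\end{proof}

\end{document}
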